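# ORTHANTS, ACTIVE MANIFOLDS, AND SENSITIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Lewis states that a strong critical point of a parametrized function persists under small changes of the parameter, and moves in a continuously differentiable way, provided the function is jointly partly smooth and its active manifold satisfies a transversality condition. We give a short proof under the original hypotheses. We write the active manifold as a graph and project the subdifferential onto the dependent coordinates. Strong criticality then becomes one smooth equation together with two open conditions: a Hessian is positive definite, and a convex set meets every open orthant. The implicit function theorem completes the proof.

**Key words.** partial smoothness, active manifold, sensitivity, strong critical point, subdifferential, relative interior

**AMS subject classifications.** Primary, 90C31, 49K40; Secondary, 49J52

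## 1. Introduction.

A minimizer lying on a kink of the objective function tends to stay on the kink when the problem is perturbed. Consider, for a real parameter $y$, the convex function

$$p_y(u,v)=u^2+|v-yu|-yv .$$

On the line $v=yu$ it equals $u^2-y^2u$, which is least at $u=y^2/2$. At each point of this line the subdifferential is a segment, whose direction turns as $y$ varies. The projection of the segment onto the $v$-axis, however, is just the interval $[-1-y,\,1-y]$. As long as this interval contains numbers of both signs, the point $(y^2/2,\,y^3/2)$ minimizes $p_y$, and zero lies in the relative interior of the subdifferential there.

We show that this calculation extends to a proof of the main theorem of Lewis [6, Thm. 5.7]. That theorem concerns a function $p(y,z)$ that is *partly smooth* relative to a manifold transversal to the slices $y=\text{constant}$. It asserts that a *strong critical point* of $p(y_0,\cdot)$ continues to a strong critical point of $p(y,\cdot)$ for $y$ near $y_0$. Strong criticality combines quadratic growth along the manifold with the condition that zero lie in the relative interior of the subdifferential. These are the analogues of second-order sufficiency and strict complementarity in nonlinear programming [3].

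The main obstacle is that the relative interior is taken in an affine space that moves with the parameter. The proof in [6] follows these moving spaces, in four stages.

(a) A compactness argument shows that the subdifferential remains parallel to the normal space at nearby points (Proposition 2.10 there, building on Propositions 2.1, 2.2, and 2.4).

(b) A chain rule for partly smooth functions passes the structure to the slices $p(y,\cdot)$ (Theorem 4.2 and Propositions 5.2 and 5.3).

(c) A sensitivity theorem for smooth constrained problems, quoted without proof, supplies the candidate point (Theorem 5.5).

(d) The relative interior condition is proved by contradiction, using separation in a sequence of normal spaces, a convergent subsequence of separating vectors, and the convergence of projected subspaces and subdifferentials.

Here we work in one fixed space. Transversality lets us solve the $m$ equations of the manifold for $m$ of the coordinates of $z$. Projecting the subdifferential onto those coordinates loses no information, and gives *the same* convex set $C\subset\mathbf R^m$ for $p$ as for its slice. Sharpness, for either function, says that $C$ has interior, which disposes of (a) and of the sharpness part of (b). At a critical point on the manifold, the relative interior condition says that $C$ meets each of the $2^m$ open orthants. This persists by the very definition of inner semicontinuity, which replaces (d). Finally, the constraints have been eliminated, so (c) reduces to the implicit function theorem for a gradient.

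The proof uses no result from [6]. From nonsmooth analysis it needs three textbook facts, stated in section 2. All three are also used in [6], and none involves manifolds or relative interiors.

The individual ingredients are familiar. Graph representations of the active manifold are associated with the $\mathcal U$-Lagrangian theory of [5]. They appear in [6, Thm. 6.1], in an application of the sensitivity theorem, and recently in [11]. Our subgradient formula (3.3) is a coordinate form of [6, Prop. 2.2]. The stability of interior points under inner semicontinuous convex-valued maps is standard [10, Thm. 5.9], and we claim no novelty for the orthant test by which we obtain it. For a single partly smooth function, persistence of the relative interior condition along the manifold is studied in [1]; see also [9, section 4]. Our contribution is the reduction of the whole parametric theorem to the one set $C$.

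A different approach to sensitivity proceeds through identifiability and the graph of the subdifferential [2, 4, 7, 8]. It yields more, since it also controls critical points off the manifold, but it relies on prox-regularity, which the theorem of [6] does not assume. Section 5 illustrates the difference.

## 2. Partial smoothness.

We use the definitions of [6] and [10]. All spaces are Euclidean, $\overline{\mathbf R}=[-\infty,+\infty]$, and *smooth* means twice continuously differentiable.

Let $h:X\to\overline{\mathbf R}$ be finite at $x$. Its *subderivative* and its set of *regular subgradients* are

$$dh(x)(w)=\liminf_{\tau\downarrow0,\ w'\to w}\frac{h(x+\tau w')-h(x)}{\tau},\qquad \hat\partial h(x)=\{g:\langle g,\cdot\rangle\le dh(x)\}.$$

The latter set is closed and convex. Consider all sequences $g_r\in\hat\partial h(x_r)$ with $x_r\to x$ and $h(x_r)\to h(x)$. Their limits are the *subgradients*, forming the set $\partial h(x)$. The limits of $\lambda_rg_r$, where $\lambda_r\downarrow0$, form the set $\partial^\infty h(x)$. When $\partial h(x)\neq\emptyset$, the function $h$ is *regular* at $x$ if it is locally lower semicontinuous there, $\partial h(x)=\hat\partial h(x)$, and $\partial^\infty h(x)$ is the recession cone of $\partial h(x)$.

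For a function $p:Y\times Z\to\overline{\mathbf R}$ and a set $\mathcal Q\subset Y\times Z$, we write

$$p_y=p(y,\cdot),\qquad \mathcal Q_y=\{z:(y,z)\in\mathcal Q\}.$$

These are the three facts we quote.

**(F1)** [10, Thm. 8.30] If $h$ is regular at $x$ and $\partial h(x)\ne\emptyset$, then $dh(x)(w)=\sup\{\langle g,w\rangle:g\in\partial h(x)\}$ for all $w$.

**(F2)** [10, Prop. 8.7] If $x_r\to x$, $h(x_r)\to h(x)$, and $g_r\in\partial h(x_r)$ converges to $g$, then $g\in\partial h(x)$.

**(F3)** [10, Thm. 10.6 and Cor. 10.11] If $p$ is finite and regular at $(y,z)$, and $\partial^\infty p(y,z)$ contains no vector $(a,0)$ with $a\ne0$, then $p_y$ is regular at $z$ and $\partial p_y(z)=\operatorname{proj}_Z\partial p(y,z)$.

(In [10], (F3) is stated for proper lower semicontinuous functions. It involves only the epigraph near one point, so the local lower semicontinuity included in regularity suffices.)

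A set $\mathcal M\subset X$ is a *manifold around* $x\in\mathcal M$ if near $x$ it is the zero set of a smooth map $F$ into some $\mathbf R^m$ with surjective derivative. The *normal space* $N_{\mathcal M}(x)$ is then the range of $\nabla F(x)^*$. The restriction $h|_{\mathcal M}$ is *smooth around* $x$ if it agrees, near $x$ in $\mathcal M$, with a smooth function on a neighborhood of $x$ in $X$. We omit "around $x$" when these properties hold at every point of $\mathcal M$.

The point $x$ is a *critical point* of $h|_{\mathcal M}$ if $h(x')-h(x)=o(\|x'-x\|)$ as $x'\to x$ in $\mathcal M$. It is a *strong local minimizer* of $h|_{\mathcal M}$ if, for some $\delta>0$, we have $h(x')\ge h(x)+\delta\|x'-x\|^2$ for all $x'\in\mathcal M$ near $x$.

DEFINITION 2.1 (partial smoothness). Let $\mathcal M$ be a manifold around $x$. The function $h$ is *partly smooth at $x$ relative to $\mathcal M$* if it has the following properties:

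(i) (restricted smoothness) $h|_{\mathcal M}$ is smooth around $x$;

(ii) (regularity) $h$ is regular, with nonempty subdifferential, at all points of $\mathcal M$ near $x$;

(iii) (normal sharpness) $dh(x)(-w)>-dh(x)(w)$ whenever $0\ne w\in N_{\mathcal M}(x)$;

(iv) (subgradient continuity) as $x'\to x$ in $\mathcal M$, every limit of subgradients at $x'$ belongs to $\partial h(x)$ (*outer semicontinuity*), and $\operatorname{dist}(g,\partial h(x'))\to0$ for each $g\in\partial h(x)$ (*inner semicontinuity*).

If this holds at every point of the manifold $\mathcal M$, then $h$ is *partly smooth relative to* $\mathcal M$.

DEFINITION 2.2 (strong critical point). Let $h$ be partly smooth at $x$ relative to $\mathcal M$. Then $x$ is a *strong critical point* of $h$ relative to $\mathcal M$ if it is a strong local minimizer of $h|_{\mathcal M}$ and $0\in\operatorname{ri}\partial h(x)$.

## 3. Orthants and graphs.

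By an *orthant* in $\mathbf R^m$ we mean one of the $2^m$ open sets obtained by prescribing a strict sign for each coordinate. The space $\mathbf R^0=\{0\}$ is its own single orthant.

LEMMA 3.1 (orthant test). *A convex set $C\subset\mathbf R^m$ satisfies $0\in\operatorname{int}C$ if and only if it meets every orthant.*

*Proof.* Necessity is clear. Suppose $C$ meets every orthant. If $m\geq1$ and $O$ is an orthant of $\mathbf R^{m-1}$, then $C$ meets both $O\times(0,\infty)$ and $O\times(-\infty,0)$, so by convexity it meets $O\times\{0\}$. Induction on $m$ therefore gives $0\in C$. The orthants are open and finite in number, so the same argument applies to $C-c$ for every small vector $c$, giving $c\in C$. ∎

Next we translate the definitions of section 2 to the case where the manifold is a graph.

PROPOSITION 3.2 (functions on a graph). *Let $\mathcal M$ be the graph of a smooth map $\phi$ from an open subset of a Euclidean space $E$ into $\mathbf R^m$. Let $h:E\times\mathbf R^m\to\overline{\mathbf R}$ have smooth restriction to $\mathcal M$, so that the function $f(s)=h(s,\phi(s))$ is smooth. Fix a point $x=(s,\phi(s))$.*

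(i) *The point $x$ is a critical point of $h|_{\mathcal M}$ if and only if $\nabla f(s)=0$. It is a strong local minimizer of $h|_{\mathcal M}$ if and only if, in addition, $\nabla^2f(s)$ is positive definite.*

*Suppose further that $h$ is regular at $x$ with $\partial h(x)\neq\emptyset$, and let $C$ be the projection of $\partial h(x)$ onto $\mathbf R^m$.*

(ii) *Each subgradient is determined by its component in $\mathbf R^m$:*

$$\partial h(x)=\{(\nabla f(s)-\nabla\phi(s)^*c,\ c):c\in C\}.\tag{3.3}$$

(iii) *Normal sharpness holds at $x$ if and only if $\operatorname{int}C\ne\emptyset$. In that case, $0\in\operatorname{ri}\partial h(x)$ if and only if $\nabla f(s)=0$ and $C$ meets every orthant.*

*Proof.* (i) For some constant $\kappa$ and all $s'$ near $s$,

$$\|s'-s\|\le\|(s',\phi(s'))-x\|\le\kappa\|s'-s\|.$$

Both claims now follow from the Taylor expansion of $f$ at $s$.

(ii) Let $(b,c)\in\partial h(x)=\hat\partial h(x)$ and $e\in E$. Taking difference quotients along the curve $\tau\mapsto(s+\tau e,\phi(s+\tau e))$ gives

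$$\langle b,e\rangle+\langle c,\nabla\phi(s)e\rangle\ \le\ dh(x)(e,\nabla\phi(s)e)\ \le\ \langle\nabla f(s),e\rangle .$$

The two outer expressions are linear in $e$, so they are equal. Thus $b=\nabla f(s)-\nabla\phi(s)^*c$.

(iii) The graph $\mathcal M$ is the zero set of $(s',v)\mapsto v-\phi(s')$. It is therefore a manifold, and $N_{\mathcal M}(x)$ is the range of the injective linear map $Lc=(-\nabla\phi(s)^*c,\,c)$. By (3.3),

$$\partial h(x)=(\nabla f(s),0)+LC .$$

By (F1), normal sharpness says that no nonzero vector in $L\mathbf R^m$ is orthogonal to $\partial h(x)-\partial h(x)=L(C-C)$. Equivalently, $C-C$ spans $\mathbf R^m$, which for the convex set $C$ means $\operatorname{int}C\neq\emptyset$. In that case

$$\operatorname{ri}\partial h(x)=(\nabla f(s),0)+L(\operatorname{int}C).$$

The vector $(\nabla f(s),0)+Lc$ vanishes exactly when $c=0$ and $\nabla f(s)=0$, so Lemma 3.1 gives the last claim. ∎

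## 4. Sensitivity.

We now prove the main result, by applying Proposition 3.2 first to a parametrized function and then to its slices. The statement is that of [6, Thm. 5.7], and condition (4.2) is Assumption 5.1 there.

THEOREM 4.1 (persistence of strong critical points). *Let $p:Y\times Z\to\overline{\mathbf R}$ be partly smooth relative to a manifold $\mathcal Q$ that contains $(y_0,z_0)$ and satisfies*

$$(w,0)\in N_{\mathcal Q}(y_0,z_0)\ \Rightarrow\ w=0.\tag{4.2}$$

*Let $z_0$ be a strong critical point of $p_{y_0}$ relative to $\mathcal Q_{y_0}$. Then there exist open neighborhoods $U$ of $z_0$ and $V$ of $y_0$, and a continuously differentiable map $\Psi:V\to U$ with $\Psi(y_0)=z_0$, such that for every $y\in V$:*

(i) *$\Psi(y)$ is the unique critical point of $p_y|_{\mathcal Q_y\cap U}$;*

(ii) *$\mathcal Q_y\cap U$ is a manifold, relative to which $\Psi(y)$ is a strong critical point of $p_y$.*

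*Proof. Step 1: coordinates.* Near $(y_0,z_0)$, write $\mathcal Q$ as the zero set of a smooth map $F$ into $\mathbf R^m$ with surjective derivative. If $\nabla_zF(y_0,z_0)^*\lambda=0$, then (4.2) gives $\nabla F(y_0,z_0)^*\lambda=0$, so $\lambda=0$. Hence $\nabla_zF(y_0,z_0)$ is surjective, and we can choose orthonormal coordinates $z=(u,v)\in\mathbf R^n\times\mathbf R^m$ in which $\nabla_vF(y_0,z_0)$ is invertible. Write $z_0=(u_0,v_0)$.

The implicit function theorem gives open neighborhoods $V,A,B$ of $y_0,u_0,v_0$ and a smooth map $\phi:V\times A\to B$ whose graph is $\mathcal Q\cap(V\times A\times B)$. Put $U=A\times B$. For $y\in V$, the set $\mathcal Q_y\cap U$ is the graph of $\phi(y,\cdot)$, and so is a manifold. These descriptions remain valid when $V$ and $A$ are shrunk. On $V\times A$ define

$$f(y,u)=p(y,u,\phi(y,u)),\qquad C(y,u)=\operatorname{proj}_{\mathbf R^m}\partial p(y,u,\phi(y,u)).$$

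*Step 2: slices.* Let $(y,u)\in V\times A$ and $z=(u,\phi(y,u))$. By Proposition 3.2(ii), two subgradients of $p$ at $(y,z)$ cannot differ only in their $Y$-components. Hence the recession cone $\partial^\infty p(y,z)$ of $\partial p(y,z)$ contains no vector $(a,0)$ with $a\neq0$. By (F3), $p_y$ is regular at $z$ and

$$\partial p_y(z)=\operatorname{proj}_Z\partial p(y,z)\neq\emptyset.\tag{4.3}$$

In particular, $\partial p_y(z)$ and $\partial p(y,z)$ have the same projection $C(y,u)$ onto $\mathbf R^m$. Proposition 3.2(iii) therefore transfers normal sharpness from $p$ to $p_y$. Restricted smoothness is inherited by fixing $y$, and gives outer semicontinuity by (F2). Inner semicontinuity is inherited through (4.3), since projection does not increase distances. Thus $p_y$ is partly smooth relative to $\mathcal Q_y\cap U$.

Now apply Proposition 3.2 to $p_y$. The point $z$ is a critical point of $p_y|_{\mathcal Q_y\cap U}$ exactly when

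$$\nabla_uf(y,u)=0,\tag{4.4}$$

and it is a strong critical point of $p_y$ relative to $\mathcal Q_y\cap U$ exactly when, in addition,

$$\nabla^2_{uu}f(y,u)\text{ is positive definite and }C(y,u)\text{ meets every orthant.}\tag{4.5}$$

*Step 3: perturbation.* By hypothesis, (4.4) and (4.5) hold at $(y_0,u_0)$. The Hessian is continuous. By inner semicontinuity of $\partial p$ along $\mathcal Q$, any open set that meets $C(y_0,u_0)$ also meets $C(y,u)$ for all $(y,u)$ near $(y_0,u_0)$. Since there are finitely many orthants, we can shrink $V$ and $A$ so that (4.5) holds throughout $V\times A$.

The map $\nabla_uf$ is continuously differentiable, with invertible derivative in $u$. By the implicit function theorem, after shrinking $V$ and $A$ once more, equation (4.4) has for each $y\in V$ exactly one solution $u=\psi(y)$ in $A$, where $\psi$ is continuously differentiable and $\psi(y_0)=u_0$. By Step 2, the map

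$$\Psi(y)=\big(\psi(y),\ \phi(y,\psi(y))\big)$$

has properties (i) and (ii). ∎

## 5. Example.

The proof never minimizes $p_y$ off the manifold, and this matters for the generality of the theorem. In [6, section 7], Lewis constructs a locally Lipschitz, regular function $h:\mathbf R^2\to\mathbf R$, partly smooth relative to the axis $\mathcal M=\{(u,v):v=0\}$, such that

$$h(u,0)=u^2,\qquad \partial h(u,0)=\{2u\}\times[-1,1],\qquad h(u,4u^2)=-u^2 .$$

The origin is a strong critical point relative to $\mathcal M$, but it is not a local minimizer of $h$.

Nor is $h$ prox-regular at the origin for the subgradient zero. That property would give a constant $\rho$ such that

$$h(z')\ge h(z)+\langle g,z'-z\rangle-\rho\|z'-z\|^2$$

for all small $z$, $z'$, and $g\in\partial h(z)$. The choice $z=(u,0)$, $z'=(u,4u^2)$, $g=(2u,0)$ yields $-u^2\ge u^2-16\rho u^4$, which fails for small $u\ne0$. Arguments that require local minimality or prox-regularity therefore do not cover this function.

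Theorem 4.1 does apply to the tilted function $p(y,z)=h(z)-\langle y,z\rangle$, with $\mathcal Q=\mathbf R^2\times\mathcal M$. The objects in its proof are

$$\phi=0,\qquad f(y,u)=u^2-y_1u,\qquad C(y,u)=[-1-y_2,\ 1-y_2].$$

Equation (4.4) gives $\Psi(y)=(y_1/2,\,0)$, and (4.5) shows that this is a strong critical point precisely when $|y_2|<1$.
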